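\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Regret Rates for Profit Maximization\\ in Multilateral Trade with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary repeatedly posts a price to each of $d$ agents and learns only whether all of them accepted. If each valuation takes at most $K$ unknown values, regret $\widetilde O(\sqrt{K^dT})$ is known for constant $d$. We ask when the exponential dependence on $d$ can be removed. For independent valuations, we show that the minimax regret is
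\[
\widetilde\Theta\bigl(\min\{d\sqrt{KT},\,(dT)^{2/3},\,T\}\bigr),
\]
and that a polynomial-time algorithm attains it without knowing $K$. If the dependence comes from groups of at most $w$ agents with bounded overlap, the optimal rate for long horizons is $\widetilde\Theta(d\sqrt{K^wT})$. Other forms of dependence are provably harder. Among regret bounds polynomial in $d$ and $K$, the best exponent of $T$ is $1/2$ for groups of bounded size, $2/3$ for valuations that are independent given a hidden market state, and $1$ for arbitrary correlation. Our main algorithm searches the supports of all agents at once, and pays for each exploratory offer with a reflected one.
\end{abstract}

\section{Introduction}

We consider an intermediary who needs the consent of $d$ buyers and sellers to close a deal. In each of $T$ rounds, it makes a take-it-or-leave-it offer to every agent. If all accept, it keeps the difference between the money received and the money paid. Valuations are drawn afresh from an unknown distribution, and a failed deal does not reveal who refused. The goal is to earn almost as much as the best fixed vector of offers. With one agent this is dynamic pricing \citep{KL03}, and with one buyer and one seller it is bilateral trade.

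Recent work has treated this problem for a constant number of agents. \citet{CLM26a} obtain regret $T^{3/4}(\log T)^{O(d)}$ for arbitrary distributions. \citet{BCLM26} obtain $\widetilde O(\sqrt{K^dT})$ when each valuation has an unknown support of size at most $K$, and prove that this is tight for $K\le T^{1/(3d)}$. Both bounds are vacuous once $d$ exceeds $\log_2T$. They do not apply to deals with many parties, such as assembling a supply chain or funding a shared project.

The lower bound of \citet{BCLM26} perturbs the joint law of all $d$ agents at once. It leaves open whether the cost comes from the number of agents or from the dependence among them. In particular, it does not cover independent private values, the standard model in mechanism design. In this work we let $d$ grow and show that the form of the dependence decides the answer.

\subsection{Our Contributions}

The learner posts $x\in[0,1]^d$, observes $\1\{V\preceq x\}$, and earns $g(x)F(x)$ in expectation. Here $g$ is a known affine margin with values in $[-1,1]$ and $F$ is the unknown CDF of $V$. Define the \emph{polynomial exponent} of a class of instances as the infimum of the numbers $a$ such that, for some constant $C$, regret $C(dK)^CT^a$ is achievable on the class for all $d$, $K$ and $T$. Table~\ref{tab} summarizes the results.

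\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
Valuations & Regret & Polynomial exponent\\
\midrule
Independent & $\widetilde\Theta(\min\{d\sqrt{KT},(dT)^{2/3},T\})$ & $1/2$\\
Groups of size at most $w$ & $\widetilde\Theta(d\sqrt{K^wT})$ & $1/2$\\
Independent given one of $r\ge2$ states & at most $(dK\log T)^{O(r)}T^{2/3}$ & $2/3$\\
Arbitrary & $\Omega(T)$ at polynomial horizons & $1$\\
\bottomrule
\end{tabular}
\caption{Results for constant $w$ and $r$. The lower bounds in the first two rows assume $K\ge4$ and $d\ge2w$, with $w=1$ in the first row. The rate in the second row is for known groups with bounded overlap and $T\ge d^{2w}K^{3w}$. Its exponent also holds for unknown groups with any overlap.}
\label{tab}
\end{table}

\paragraph{Local Dependence}
Suppose that $F(x)=\prod_{e\in E}F_e(x_e)$ for a family $E$ of possibly overlapping groups. Our main result, Theorem~\ref{thm:main}, gives regret
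\[
\widetilde O\bigl(\sqrt{dDT}\bigr),\qquad D=\sum_{e\in E}\prod_{i\in e}K_i,
\]
for groups of bounded size and overlap, where $K_i$ is the unknown support size of agent $i$. For constant $d$, the single group $E=\{[d]\}$ recovers the bound of \citet{BCLM26}, with more logarithmic factors. Singleton groups give $d\sqrt{KT}$ in place of $\sqrt{K^dT}$. For them, the same algorithm also guarantees $\widetilde O((dT)^{2/3})$ with no assumption on the supports. It runs in polynomial time when the groups are disjoint. We make no computational claim in the other cases.

\paragraph{Episodes and Reflected Probes}
The algorithm repeats each offer until a trade occurs. The waiting time estimates $-\ln F$, which is additive over groups, so the problem becomes a linear bandit. Its features are intervals of prices, and they have to be refined around the unknown support points. We test one interval of \emph{every} agent with a single episode, by moving all prices in independent random directions. We pair the upper end of each interval with its reflection through the lower end. An interval with no support point between these two probes then costs nothing, however wide it is.

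\paragraph{A Tight Lower Bound}
Theorem~\ref{thm:lower} shows that the dependence on $d$, $K$ and $T$ is optimal up to logarithms. For independent valuations it covers every horizon, including the large-support regime.

\paragraph{Beyond Local Dependence}
Having few parameters is not enough. If valuations are independent given a binary hidden state, no algorithm has regret $\mathrm{poly}(d)\,T^{2/3-\delta}$, and the exponent $2/3$ is attainable (Theorem~\ref{thm:hidden}). Under arbitrary correlation, no algorithm has regret $\mathrm{poly}(d)\,T^{1-\delta}$ (Theorem~\ref{thm:arbitrary}). Both lower bounds hold for known supports of size two.

\subsection{Related Work}

Pricing with finitely many unknown valuations was introduced by \citet{CCP19}. The instance-independent rate $\widetilde O(\sqrt{KT})$ is due to \citet{BCMG25} and \citet{Lyk25}. Like the first two of these works, we bisect an interval when the data show a jump in it. From \citet{BCLM26}, the closest work, we take the model, the idea of dividing the gap by the trade probability, and an alternating-sign perturbation used in the lower bound. Two agents with unrestricted supports are studied by \citet{CLM26b,CLM26c} and \citet{Bru26}.

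Independence has been exploited in sequential posted pricing \citep{SW24}, where one acceptance suffices for a sale. Product rewards over known finite sets appear in rank-one bandits \citep{Kat17} and, with richer feedback, in cascading bandits \citep{Kve15}. Factorized CDFs include the shock models of \citet{MO67} and are called cumulative distribution networks by \citet{HF11}.

We use several standard tools. The estimator of a log-probability from a waiting time goes back to \citet{DeG59}, and simultaneous random perturbations to \citet{Spa92}. The linear bandit learner is exponential weights with an exploration design \citep{DHK07,BCK12}. The first lower bound embeds parallel bandit problems, as in \citet{ABL14}. Low-order moments are used to identify mixtures of product distributions by \citet{CM19}.

\section{Preliminaries}

The vectors $V_1,V_2,\ldots\in[0,1]^d$ are independent copies of $V$. In round $t$ the learner posts $x_t\in[0,1]^d$ and sees $Z_t=\1\{V_t\preceq x_t\}$, where $\preceq$ is the coordinatewise order. The margin $g(x)=\beta-\langle\alpha,x\rangle$ is known, has $\beta\ge0$ and $\alpha\succeq\mathbf 0$, and takes values in $[-1,1]$. In particular $\|\alpha\|_1\le2$. We set
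\[
F(x)=\Pr(V\preceq x),\qquad \mu(x)=g(x)F(x),\qquad
\Reg_T=T\sup_x\mu(x)-\E\sum_{t=1}^T\mu(x_t).
\]
Let $K_i$ be the support size of the $i$-th coordinate of $V$, and $K=\max_iK_i$.

Multilateral trade fits this model after each buyer's value and price are subtracted from one and the profit is divided by $d$ \citep{BCLM26}. All our lower bounds use $d$ buyers, that is, $g(x)=1-\frac1d\sum_ix_i$.

\paragraph{Groups}
Let $E$ be a family of nonempty subsets of $[d]$ that covers $[d]$. We say that $F$ \emph{factorizes over} $E$ if $F(x)=\prod_{e\in E}F_e(x_e)$, where each $F_e$ is a CDF on $[0,1]^e$. Equivalently, each group independently draws arbitrarily correlated requirements for its members, and an agent accepts when all of its requirements are met. The \emph{width} of $E$ is $w=\max_e|e|$. Its \emph{degree} $k$ is the largest number of groups containing one agent. Independence is the case $w=k=1$. We write
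\[
\theta=-\ln F,\qquad \theta_e=-\ln F_e,\qquad D=\sum_{e\in E}\prod_{i\in e}K_i .
\]
Each $\theta_e$ is nonincreasing, takes values in $[0,\infty]$, and vanishes at $\1$.

\paragraph{The Fine Grid}
In the upper bounds we assume $T\ge\max\{d,2^{10}\}$, since otherwise $\Reg_T\le2T$ suffices. Let
\[
H=\lceil\log_2(T+1)\rceil,\qquad L=10H,\qquad \G=\{j/(2^H-1):0\le j<2^H\}.
\]
Let $x^\circ$ maximize $\mu$ on $\G^d$, with value $\mu^\circ\ge\mu(\mathbf 0)\ge0$. We take $x^\circ=\mathbf 0$ if $\mu^\circ=0$. Rounding up to the grid does not decrease $F$ and decreases $g$ by at most $2/T$, so $\mu^\circ\ge\sup\mu-2/T$. Our algorithms post only grid points. We call $\mu^\circ-\mu(x_t)\in[0,2]$ the \emph{cost} of round $t$. The regret exceeds the expected total cost by at most $2$.

\section{Why Does Zooming Fail with Many Agents?}

This section is informal. Take $d$ independent buyers whose coordinates equal $0$ with probability $e^{-2/d}$ and $1$ otherwise. A binary offer with a fraction $c$ of zeros earns $ce^{-2c}$, so $\binom{d}{d/2}$ distant offers are optimal. An optimistic method that keeps separate statistics for each cell has to try all of them. Observations must instead be shared among offers that give an agent the same price.

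The natural repair is to zoom on each axis separately and fit an additive model to $\ln F$. A total error of $\varepsilon$ then requires resolution $\varepsilon/d$ in each agent's contribution to the margin. However, a normalized gap of $\varepsilon$ places that contribution only within $\varepsilon$ of its value at a support point. About $d$ intervals survive near each support point, which leads to $d^{3/2}\sqrt{KT}$. To reach the optimal rate, we refine an interval only when there is evidence of a jump, and make its width harmless otherwise.

\section{Episodes and Reflected Probes}

Proofs of the lemmas in this section and in Section~\ref{sec:guarantees} are in Appendix~\ref{app:omitted}.

An \emph{episode} at $z\in\G^d$ posts $z$ until a trade occurs. Its expected cost is
\[
\Gamma(z)=\frac{\mu^\circ-\mu(z)}{F(z)}=\frac{\mu^\circ}{F(z)}-g(z).
\]
Thus the normalized gap is the cost per trade. If the episode contains $R$ refusals, it \emph{returns} $Y=\sum_{l=1}^{\min\{R,T^2\}}1/l$.

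\begin{lemma}\label{lem:episode}
If $F(z)\ge1/T$, then $0\le Y\le L$ and $|\E Y-\theta(z)|\le e^{-T}$.
\end{lemma}

Each agent $i$ has a partition $\cP_i$ of $\G$ into intervals. In grid units, it initially consists of $\{0\}$ and the sets $\{2^h,\ldots,2^{h+1}-1\}$ for $0\le h<H$. It changes only by bisection. An interval $I$ with smallest point $\ell_I$ and largest point $u_I$ has two \emph{probes},
\[
u_I\qquad\text{and}\qquad b_I=2\ell_I-u_I .
\]
The choice of initial partition ensures $b_I\in\G$. The probes of the two halves of $I$ lie in $[b_I,u_I]$. For $x\in\G^d$, the vectors $b(x)\preceq\ell(x)\preceq x\preceq u(x)$ collect these points for the intervals containing $x_1,\ldots,x_d$.

Call an interval $I$ of agent $i$ \emph{relevant} if $(b_I,u_I]$ contains a support point of that agent. Otherwise, moving coordinate $i$ between the two probes never changes $F$. Sorting intervals by size and by the parity of their position shows that
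\begin{equation}\label{eq:families}
\text{the nonempty ranges $(b_I,u_I]$ form at most $2H$ families of pairwise disjoint sets.}
\end{equation}
Let $m_i$ be the number of intervals of agent $i$ ever created. If only relevant intervals are bisected, then
\begin{equation}\label{eq:count}
m_i\le H+1+4HK_i\le LK_i .
\end{equation}

The next lemma is the core of the method. The cost of probing does not depend on the widths of the intervals, and the variation of $\theta$ between the probes can be charged to individual agents.

\begin{lemma}\label{lem:reflect}
Let $x\in\G^d$, $u=u(x)$ and $b=b(x)$, with $g(x)>0$ and $F(b)>0$. Draw independent uniform signs $\xi_1,\ldots,\xi_d$. Set $y_i=b_i$ if $\xi_i=1$ and $y_i=u_i$ otherwise, and let $\sigma_i=\E[\xi_i\theta(y)]$.
\begin{enumerate}
\item[(a)] The quantity $\theta(b)-\ln g(x)+\ln\mu^\circ$ is nonnegative, and
\[
\Gamma(u)+\Gamma(b)+\E\Gamma(y)\le\frac{3\mu^\circ}{F(b)}\bigl(\theta(b)-\ln g(x)+\ln\mu^\circ\bigr).
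\]
\item[(b)] We have $0\le\sigma_i\le\theta(b)$, and $\sigma_i=0$ unless the interval containing $x_i$ is relevant. Moreover, $\theta(b)-\theta(u)\le2^w\sum_i\sigma_i$.
\end{enumerate}
\end{lemma}

Part (a) is useful only when $F(b)$ is not much smaller than $\mu^\circ$. We will certify this with offers that involve few agents. Let $\cS$ be the family of nonempty subsets of groups, and let $\kappa=k2^w$. Each agent lies in at most $\kappa$ members of $\cS$, so $|\cS|\le\kappa d$. Let $x^S$ equal $x$ on $S$ and $1$ elsewhere, and put $c_S=\sum_{R\in\cS,\,R\supseteq S}(-1)^{|R\setminus S|}$. Then $|c_S|\le\kappa$.

\begin{lemma}\label{lem:mobius}
If $\theta(x^S)<\infty$ for all $S\in\cS$, then
\[
\theta(x)=\sum_{S\in\cS}c_S\,\theta(x^S)\qquad\text{and}\qquad\sum_{S\in\cS}\theta(x^S)\le w\kappa\,\theta(x).
\]
\end{lemma}

\section{Algorithm Description}

Algorithm~\ref{alg} has two stages. A warm start finds a set $\cX$ of offers that contains $x^\circ$ and on which episodes have constant expected cost. A main loop then runs a linear bandit learner on $\cX$ while refining the partitions.

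\paragraph{Warm Start}
The warm start proceeds in levels $\Lambda=1,2,\ldots$, where $e^{-\Lambda}$ is a guess for $\mu^\circ$. Set
\[
\rho=\frac1{200w^2\kappa^2L},\qquad n_0=\lceil12dL/\rho^2\rceil .
\]
To \emph{estimate} a point $z$, post it until $n_0$ trades have occurred or $\lceil n_0e^\Lambda\rceil$ rounds have passed. If $\hat p$ is the observed frequency of trade, let $\hat\theta(z)$ be $-\ln\max\{\hat p,e^{-\Lambda}\}$, rounded down to a multiple of $\rho/(2d)$. We write
\[
\hat a(z)=\hat\theta(z)+1/d,\qquad a(z)=\min\{\theta(z),\Lambda\}+1/d .
\]

A \emph{local point} is a vector $x^S$ such that $S\in\cS$ and each $x_i$ with $i\in S$ is a probe of an interval in $\cP_i$. A non-singleton interval $I\in\cP_i$ is \emph{suspicious} if there are local points $z,z'$ that agree outside coordinate $i$ and satisfy
\[
z_i=u_I,\qquad z_i'=b_I,\qquad \hat a(z')>(1+5\rho)\hat a(z).
\]
When no interval is suspicious, each $x\in\G^d$ receives the \emph{score}
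\[
\score(x)=\tilde\theta(x)-\ln g(x),\qquad\text{where}\quad \tilde\theta(x)=\sum_{S\in\cS}c_S\,\hat\theta\bigl(u(x)^S\bigr).
\]
We set $\score(x)=\infty$ instead if $g(x)\le0$, or if $\hat\theta(u(x)^S)>\Lambda-1$ for some $S\in\cS$.

\paragraph{Features and Exploration}
At the start of iteration $j$ of the main loop, a \emph{cell} of group $e$ is a product of one current interval for each $i\in e$. There are $D_j=\sum_e\prod_{i\in e}|\cP_i|$ cells. The vector $\phi_j(x)$ has an entry $\1\{x_e\in C\}$ for each group $e$ and each of its cells $C$ not containing $\1$. By the factorization, there is a vector $\vartheta_j$ such that
\begin{equation}\label{eq:linear}
\theta(u(x))=\langle\vartheta_j,\phi_j(x)\rangle\qquad\text{whenever }\theta(u(x))<\infty.
\end{equation}
Its entries are the values of $\theta_e$ at the upper corners of the cells, with infinite values replaced by zero.

A \emph{design} is a distribution $\nu_j$ on grid points $z$ with $\theta(u(z))\le\Lambda$ such that
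\begin{equation}\label{eq:design}
\langle v,\phi_j(x)\rangle^2\le4L^2D_j\,\E_{z\sim\nu_j}\langle v,\phi_j(z)\rangle^2
\end{equation}
for all vectors $v$ and all $x$ in $\cX$ or in the support of $\nu_j$. The theorem of \citet{KW60} gives a distribution on $\cX$ for which \eqref{eq:design} holds with the dimension of the feature space in place of $4L^2D_j$. By Lemma~\ref{lem:warm} below, this distribution is a design. The exploration and learning rates are
\[
\gamma_j=\tfrac12\min\bigl\{1,\sqrt{dD_j/T}\bigr\},\qquad \eta_j=\frac{\gamma_j}{4L^3D_j}.
\]

\paragraph{Testing the Intervals}
Each interval $I$ has a counter $n_I$ and a statistic $A_I$, both zero at creation. The $l$-th interval created, counting all agents and both stages, has the allowance $B_I=\sqrt{dT/l}$. The allowance prevents excessive refinement when the supports are large.

\begin{algorithm}[t]
\caption{Exponential weights with reflected probes}\label{alg}
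\begin{algorithmic}[1]
\Require $g$, $E$, $T$
\For{$\Lambda=1,\ldots,\lfloor\ln T\rfloor$}\Comment{Warm start}
\State Discard all estimates, and estimate every local point
\While{some interval is suspicious}
\State Bisect it, and estimate the new local points
\EndWhile
\If{$\min_x\score(x)\le\Lambda-3$}
\State Fix $\Lambda$ and $\cX=\{x\in\G^d:\score(x)\le\Lambda-2\}$, and go to the main loop
\EndIf
\EndFor
\State Post $\mathbf 0$ in all remaining rounds, and stop
\For{$j=1,2,\ldots$}\Comment{Main loop}
\State Let $q_j(x)\propto\exp\bigl(-\eta_j\sum_{l<j}\hat h_l(x)\bigr)$ on $\cX$, and choose a design $\nu_j$
\State Let $\pi_j=(1-\gamma_j)q_j+\gamma_j\nu_j$ and $\Sigma_j=\E_{z\sim\pi_j}\phi_j(z)\phi_j(z)^\top$
\State With probability $\gamma_j$ draw $X_j\sim\nu_j$; otherwise draw $X_j\sim q_j$ and call $j$ \emph{regular}
\State Run an episode at $u(X_j)$, which returns $Y_j$
\State Set $\hat h_j(x)=\phi_j(x)^\top\Sigma_j^{+}\phi_j(X_j)\,Y_j-\ln g(x)$ for $x\in\cX$\Comment{$\Sigma_j^+$ is the pseudoinverse}
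\If{$j$ is regular}
\State Draw $\xi$ and $y$ as in Lemma~\ref{lem:reflect}, with $x=X_j$
\State Run an episode at $b(X_j)$, and then one at $y$, which returns $Y_j'$
\For{each agent $i$, with $I\in\cP_i$ the interval containing $X_{j,i}$}
\State Set $n_I\gets n_I+1$ and $A_I\gets A_I+\xi_iY_j'$
\State If $|I|>1$ and $A_I>L^2\sqrt{n_I}+B_I$, bisect $I$
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Algorithm Guarantees}\label{sec:guarantees}

The analysis has three parts. We define an event on which both stages behave as intended, we count the intervals created on this event, and we bound the regret in terms of that count.

\paragraph{Clean Event}
We begin with the warm start.

\begin{lemma}\label{lem:warm}
There is an event $\cE_0$ of probability at least $1-1/T$, determined by the warm start, on which the following hold.
\begin{enumerate}
\item[(a)] The points $z,z'$ that make an interval suspicious satisfy $a(z')\ge(1+\rho)a(z)$. In particular, the interval is relevant.
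\item[(b)] If level $\Lambda$ is started, then $\mu^\circ\le e^{5-\Lambda}$. If all levels end without producing $\cX$, then $\mu^\circ\le e^5/T$.
\item[(c)] If level $\Lambda$ produces $\cX$, then $\Lambda\ge3$ and $x^\circ\in\cX$. From then on, $\theta(b(x))-\ln g(x)\le\Lambda$ for all $x\in\cX$.
\end{enumerate}
\end{lemma}

Suppose that $\cE_0$ holds and the main loop is reached. All its episodes then have trade probability at least $e^{-\Lambda}\ge1/T$. For the analysis, we let the loop run for $T$ complete iterations, even beyond the horizon. Costs are nonnegative, so this can only increase their sum.

Each update of $A_I$ has an associated number $\sigma_i$ from Lemma~\ref{lem:reflect}. Let $\bar A_I$ be the sum of these numbers so far. Let $\cE$ be the event that $\cE_0$ holds and that, throughout the main loop if it is reached,
\begin{equation}\label{eq:clean}
|A_I-\bar A_I|\le L^2\sqrt{n_I}\qquad\text{for every interval }I.
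\end{equation}

\begin{lemma}\label{lem:clean}
$\Pr(\cE)\ge1-2/T$.
\end{lemma}

\paragraph{Bounding the Number of Intervals}
On $\cE$, the main loop bisects $I$ only when $\bar A_I>B_I$. This yields two bounds.

\begin{lemma}\label{lem:count}
On $\cE$ we have $\sum_e\prod_{i\in e}m_i\le L^wD$. For independent valuations we also have $\sum_im_i=O\bigl(L^4d+L^2(dT)^{1/3}\bigr)$, for any supports.
\end{lemma}

\paragraph{Regret Guarantee}
The learner in the main loop faces the loss $h_j(x)=\theta(u(x))-\ln g(x)$, where $u$ refers to the partitions at the start of iteration $j$. This loss is optimistic: $h_j(x^\circ)\le-\ln\mu^\circ$.

\begin{lemma}\label{lem:weights}
Condition on a warm start that satisfies $\cE_0$ and produces $\cX$. Fix $\bar D\in[1,T/d]$, and let $N$ be the number of iterations $j\le T$ with $D_j\le\bar D$. Then
\[
\E\sum_{j\le N}\bigl(\E_{x\sim q_j}h_j(x)-h_j(x^\circ)\bigr)=O\bigl(L^4\sqrt{d\bar DT}\bigr).
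\]
\end{lemma}

\begin{theorem}\label{thm:main}
If $F$ factorizes over a family $E$ of width $w$ and degree $k$, then Algorithm~\ref{alg} satisfies
\[
\Reg_T\le L^{O(w)}\bigl(\sqrt{dDT}+k^4dD\bigr),\qquad\text{and hence}\qquad \Reg_T\le L^{O(w)}k^2\sqrt{dDT}.
\]
For independent valuations with finite or infinite supports, it satisfies
\[
\Reg_T\le L^{O(1)}\min\Bigl\{\sqrt{dT\textstyle\sum_iK_i},\ (dT)^{2/3}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\bar D$ be a number such that $\sum_e\prod_{i\in e}m_i\le\bar D$ on $\cE$. We show that
\begin{equation}\label{eq:goal}
\Reg_T\le2^{O(w)}L^4\bigl(\sqrt{d\bar DT}+k^4d\bar D\bigr).
\end{equation}
We may assume $d\bar D\le T$. Since $m_i\ge2$ and $E$ covers $[d]$, the total number $m=\sum_im_i$ of intervals is at most $\bar D$ on $\cE$. The complement of $\cE$ contributes $O(1)$ to the regret.

\emph{Warm start.} The cost of a round is at most the conditional expectation of $\mu^\circ+Z_t$. On $\cE$, Lemma~\ref{lem:warm}(b) shows that these terms sum to $O(n_0)$ over one estimate. There are at most $L$ levels, and each estimates at most $\sum_{S\in\cS}\prod_{i\in S}2m_i\le4^w\bar D$ points. The expected cost is therefore at most $2^{O(w)}L^4k^4d\bar D$. If the algorithm falls back to $\mathbf 0$, it pays at most $T\mu^\circ\le e^5$ more.

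\emph{One iteration.} Condition on the warm start as in Lemma~\ref{lem:weights}. On $\cE$ we have $N=T$, so it suffices to bound the expected cost of the iterations $j\le N$. The sequence $D_j$ is nondecreasing, so the event $\{j\le N\}$ is determined before iteration $j$.

A non-regular iteration has expected cost at most $\mu^\circ e^\Lambda+1\le e^5+1$. Put $J_j(x)=\theta(b(x))-\theta(u(x))$. By Lemmas~\ref{lem:reflect}(a) and~\ref{lem:warm}, a regular iteration with $X_j=x$ has expected cost at most the nonnegative quantity $3e^5\bigl(h_j(x)-h_j(x^\circ)+J_j(x)\bigr)$. An iteration is regular with probability at least $1/2$. Hence the expected cost of the iterations $j\le N$ is at most a constant times
\begin{equation}\label{eq:three}
\E\sum_{j\le N}\gamma_j+\E\sum_{j\le N}\bigl(\E_{q_j}h_j-h_j(x^\circ)\bigr)+\E\sum_{j\le T\text{ regular}}J_j(X_j).
\end{equation}
The first term is at most $\sqrt{d\bar DT}$, and Lemma~\ref{lem:weights} bounds the second.

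\emph{Undetected jumps.} By Lemma~\ref{lem:reflect}(b), the last sum in \eqref{eq:three} is at most $2^w\sum_I\bar A_I$, where we take the final value for each interval ever created. Singletons have $\bar A_I=0$. Any other interval was at or below its threshold before its last update, and one update adds at most $L$ to $\bar A_I$. On $\cE$ this gives $\bar A_I\le2L^2\sqrt{n_I}+B_I+L$. Since $\sum_In_I\le dT$, the Cauchy--Schwarz inequality yields
\[
\sum_I\bar A_I\le2L^2\sqrt{mdT}+2\sqrt{mdT}+Lm=O\bigl(L^2\sqrt{d\bar DT}\bigr).
\]
If \eqref{eq:clean} fails, the sum of the $J_j(X_j)$ is still at most $LT$, which adds $O(L)$ in expectation. This proves \eqref{eq:goal}.

\emph{Conclusion.} The first claim follows with $\bar D=L^wD$. The second follows from it, because $\Reg_T\le2T$ and $\min\{T,A\}\le\sqrt{AT}$. In the same way, independent valuations give $\Reg_T=O(L^4\sqrt{d\bar DT})$. The second bound of Lemma~\ref{lem:count} turns this into $L^{O(1)}(d\sqrt T+(dT)^{2/3})$. If $T\ge d^2$, then $d\sqrt T\le(dT)^{2/3}$. Otherwise $T\le(dT)^{2/3}$ and the claim is trivial.
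\end{proof}

Although $\cX$ can be exponentially large, it need not be listed.

\begin{proposition}\label{prop:time}
If the groups are disjoint and $w$ is constant, the guarantees of Theorem~\ref{thm:main} can be attained with $\mathrm{poly}(d,T)$ operations on real numbers.
\end{proposition}

\section{A Tight Lower Bound}

For bounded width and degree, Theorem~\ref{thm:main} gives $\widetilde O(d\sqrt{K^wT})$. This is optimal already for disjoint groups.

\begin{theorem}\label{thm:lower}
For every $w\ge1$ there is $c_w>0$ such that the following holds for all $d\ge2w$, all $K\ge4$ and every algorithm. If $T\ge d^{2w}K^{3w}$, some instance with known disjoint groups of size at most $w$ and supports of size at most $K$ has
\[
\Reg_T\ge c_w\,d\sqrt{K^wT}.
\]
For every $T\ge1$, some instance with independent valuations and supports of size at most $K$ has
\[
\Reg_T\ge c_1\min\bigl\{d\sqrt{KT},\,(dT)^{2/3},\,T\bigr\}.
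\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We start from independent valuations under which the reward on the support grid depends only on the sum of the offers. We then hide a slightly better cell in each of $\Omega(d/w)$ groups. The margin couples the groups, so each of these groups has an unperturbed partner that can restore the optimal sum. Offers that are almost always accepted give feedback with little noise, but they can test only a few groups at a time. These two effects cancel.

\section{Beyond Local Dependence}

Valuations are \emph{independent given one of $r$ states} if $F(x)=\sum_{s=1}^r\omega_s\prod_iF_{s,i}(x_i)$ for a probability vector $\omega$ and CDFs $F_{s,i}$ on $[0,1]$. The state is redrawn in each round and is never observed. This model has only $O(rdK)$ parameters, yet it is harder than local dependence.

\begin{theorem}\label{thm:hidden}
For valuations that are independent given one of $r$ states, an algorithm that knows $r$ attains $\Reg_T\le(dKL)^{O(r)}T^{2/3}$. Conversely, there is $c>0$ such that, for all even $d$, all $T\ge d^3$ and every algorithm, some instance with $r=2$ and $V\in\{0,1\}^d$ has
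\[
\Reg_T\ge\frac cd\min\bigl\{\sqrt{2^dT},\,T^{2/3}\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:arbitrary}
For every integer $B\ge1$ there is $c_B>0$ such that, for all multiples $d$ of $2B(B+1)$, all $T\le c_Bd^B$ and every algorithm, some instance with $V\in\{0,1\}^d$ has $\Reg_T\ge c_BT$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:beyond}. They complete Table~\ref{tab}.

\begin{corollary}
The polynomial exponent is $1/2$ for CDFs that factorize over a known or unknown family of constant width. It is $2/3$ for independence given a constant number $r\ge2$ of states. It is $1$ for arbitrary distributions.
\end{corollary}

\begin{proof}
A CDF that factorizes over some family of width $w$ also factorizes over the family of all nonempty sets of size at most $w$. For this family, $k$ and $D$ are polynomial in $dK$. The first claim thus follows from Theorems~\ref{thm:main} and~\ref{thm:lower}. The second follows from Theorem~\ref{thm:hidden}, taking $T=2^{3d}$ in the lower bound. Finally, Theorem~\ref{thm:arbitrary} with $B>C/\delta$, $T=\lfloor c_Bd^B\rfloor$ and $d\to\infty$ rules out regret $C(dK)^CT^{1-\delta}$.
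\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Audibert et~al.(2014)]{ABL14}
J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 2014.

\bibitem[Bacchiocchi et~al.(2025)]{BCMG25}
F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

\bibitem[Bacchiocchi et~al.(2026)]{BCLM26}
F. Bacchiocchi, M. Castiglioni, A. Lunghi, and A. Marchesi. Support-dependent regret rates for profit maximization in multilateral trade. arXiv:2610.08611, 2026.

\bibitem[Br\"ustle et~al.(2026)]{Bru26}
J. Br\"ustle, S. Di Gregorio, F. Fusco, and S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.

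\bibitem[Castiglioni et~al.(2026a)]{CLM26a}
M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.

\bibitem[Castiglioni et~al.(2026b)]{CLM26b}
M. Castiglioni, A. Lunghi, and A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.

\bibitem[Castiglioni et~al.(2026c)]{CLM26c}
M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.

\bibitem[Cesa-Bianchi et~al.(2019)]{CCP19}
N. Cesa-Bianchi, T. Cesari, and V. Perchet. Dynamic pricing with finitely many unknown valuations. \emph{ALT}, 2019.

\bibitem[Chen and Moitra(2019)]{CM19}
S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. \emph{STOC}, 2019.

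\bibitem[Dani et~al.(2007)]{DHK07}
V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.

\bibitem[DeGroot(1959)]{DeG59}
M. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 1959.

\bibitem[Huang and Frey(2011)]{HF11}
J. Huang and B. Frey. Cumulative distribution networks and the derivative-sum-product algorithm. \emph{JMLR}, 2011.

\bibitem[Katariya et~al.(2017)]{Kat17}
S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. \emph{AISTATS}, 2017.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.

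\bibitem[Kveton et~al.(2015)]{Kve15}
B. Kveton, Z. Wen, A. Ashkan, and C. Szepesv\'ari. Combinatorial cascading bandits. \emph{NeurIPS}, 2015.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lykouris et~al.(2025)]{Lyk25}
T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata, and J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. \emph{NeurIPS}, 2025.

\bibitem[Marshall and Olkin(1967)]{MO67}
A. Marshall and I. Olkin. A multivariate exponential distribution. \emph{Journal of the American Statistical Association}, 1967.

\bibitem[Singla and Wang(2024)]{SW24}
S. Singla and Y. Wang. Bandit sequential posted pricing via half-concavity. \emph{EC}, 2024.

\bibitem[Spall(1992)]{Spa92}
J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 1992.

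\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
We have $Y\le1+2\ln T\le L$. Let $p=F(z)$. Since $\Pr(R\ge l)=(1-p)^l$, the mean of $Y$ is the series $-\ln p=\sum_{l\ge1}(1-p)^l/l$ cut after $T^2$ terms. The remainder is at most $(1-p)^{T^2}/(pT^2)\le e^{-T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
(a) The points $u,b,y$ all have trade probability at least $F(b)$. Also $u+b+\E y=3\ell(x)\preceq3x$, and $g$ is affine and nonincreasing. With $s=g(x)F(b)/\mu^\circ$, we get
\[
\Gamma(u)+\Gamma(b)+\E\Gamma(y)\le3\Bigl(\frac{\mu^\circ}{F(b)}-g(x)\Bigr)=\frac{3\mu^\circ}{F(b)}(1-s)\le\frac{3\mu^\circ}{F(b)}\ln\frac1s .
\]
Here $0<s\le\mu(x)/\mu^\circ\le1$, so $\ln(1/s)\ge0$.

(b) The number $2\sigma_i$ is the expected increase in $\theta(y)$ when $y_i$ is moved from $u_i$ to $b_i$. This gives the first two claims. Next, $\sigma_i=\sum_{e\ni i}\sigma_{e,i}$, where $2\sigma_{e,i}$ is the corresponding expected increase in $\theta_e$. It is an average of at most $2^{w-1}$ nonnegative increments, one for each sign pattern on $e\setminus\{i\}$. Each increment is thus at most $2^w\sigma_{e,i}$. Moving from $u_e$ to $b_e$ one coordinate at a time gives $\theta_e(b_e)-\theta_e(u_e)\le2^w\sum_{i\in e}\sigma_{e,i}$. Now sum over $e$.
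\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mobius}]
Since $\theta_e(x_e)\le\theta(x^e)$, all the values below are finite. The set function $R\mapsto\theta(x^R)$ vanishes at $\emptyset$ and is a sum of functions that each depend only on $R\cap e$ for one $e\in E$. Its M\"obius transform $\psi(R)=\sum_{S\subseteq R}(-1)^{|R\setminus S|}\theta(x^S)$ therefore vanishes outside $\cS$. The inversion formula $\theta(x)=\sum_R\psi(R)$ is the first claim. For the second, monotonicity gives $\theta(x^S)\le\sum_{e:\,e\cap S\ne\emptyset}\theta_e(x_e)$, and each $e$ meets at most $w\kappa$ members of $\cS$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
\emph{Accuracy of one estimate.} Let $\cE_0$ be the event that, in every estimate and after every number $n$ of its rounds, the observed frequency $\hat p$ and the true trade probability $p$ satisfy
\[
|\hat p-p|\le\sqrt{2p(1-p)L/n}+L/n .
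\]
There are at most $T$ estimates of at most $T$ rounds each. By Bernstein's inequality, $\Pr(\cE_0)\ge1-2T^2e^{-L}\ge1-1/T$.

Consider a completed estimate at $z$ that took $n$ rounds. Put $\bar p=\max\{p,e^{-\Lambda}\}$, $\tilde p=\max\{\hat p,e^{-\Lambda}\}$, $s=\bar p/\tilde p$ and $\zeta=L/n_0\le\rho^2/(12d)$. The stopping rule gives $n\tilde p\ge n_0$. Since $e^{-\Lambda}\le1/2$, we have $p(1-p)\le\bar p(1-\bar p)$. Dividing $|\tilde p-\bar p|\le|\hat p-p|$ by $\tilde p$ gives
\[
|1-s|\le\sqrt{2s(1-\bar p)\zeta}+\zeta .
\]
As $\zeta\le1/100$, this forces $s\in[1/2,2]$. With $\bar\theta=-\ln\bar p\ge1-\bar p$, we get
\[
|\ln s|\le2|1-s|\le4\sqrt{\bar\theta\zeta}+2\zeta\le\rho\bar\theta+6\zeta/\rho\le\rho\bar\theta+\rho/(2d).
\]
Including the rounding error,
\begin{equation}\label{eq:accuracy}
|\hat a(z)-a(z)|\le\rho\,a(z).
\end{equation}
Part (a) follows because $(1+5\rho)(1-\rho)\ge(1+\rho)^2$.

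\emph{Accuracy of the score.} Suppose that no interval is suspicious. Fix $x\in\G^d$, and write $u=u(x)$ and $b=b(x)$. For $S\in\cS$, move from $u^S$ to $b^S$ one coordinate at a time. By \eqref{eq:accuracy}, each step multiplies $a$ by at most $(1+5\rho)(1+\rho)/(1-\rho)\le e^{8\rho}$. Hence $a(b^S)\le(1+16w\rho)a(u^S)$.

If $\hat\theta(u^S)\le\Lambda-1$, then $a\le L$ gives $\min\{\theta(b^S),\Lambda\}\le\Lambda-1+17w\rho L<\Lambda$. The truncation at $\Lambda$ is then inactive, and for all $y$ with $b\preceq y\preceq u$,
\begin{equation}\label{eq:local}
\theta(y^S)<\Lambda\qquad\text{and}\qquad|\hat\theta(u^S)-\theta(y^S)|\le17w\rho\,\bigl(\theta(u^S)+1/d\bigr).
\end{equation}
If $\hat\theta(u^S)\le\Lambda-1$ for every $S\in\cS$, Lemma~\ref{lem:mobius} therefore gives
\[
|\tilde\theta(x)-\theta(y)|\le17w\rho\kappa\bigl(w\kappa\,\theta(u)+\kappa\bigr)\le\frac{\theta(u)+1}{10L}.
\]
If in addition $\tilde\theta(x)\le\Lambda$, the case $y=u$ shows that $\theta(u)+1\le2L$. This also holds if $\theta(u)\le\Lambda$. In both cases the error is at most $1/5$. Writing $h=-\ln\mu$, with $h=\infty$ where $\mu\le0$, we obtain two implications.
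\begin{enumerate}
\item[(i)] If $\score(x)\le\Lambda$, then $h(x)\le\theta(b)-\ln g(x)\le\score(x)+1/5$. Indeed, $\tilde\theta(x)\le\score(x)\le\Lambda$.
\item[(ii)] If $h(x)\le\Lambda-2$, then $\score(x)\le h(x)+1/5$. Indeed, $\theta(u^S)\le\theta(u)\le\Lambda-2$, so \eqref{eq:accuracy} gives $\hat\theta(u^S)\le\Lambda-1$ for every $S$.
\end{enumerate}

\emph{Parts (b) and (c).} If level $\Lambda$ ends without producing $\cX$, then (ii) gives $h(x^\circ)>\Lambda-4$. Together with $\mu^\circ\le1$ for the first level, this proves (b). If level $\Lambda$ produces $\cX$, then (i) gives $0\le h(x^\circ)\le\Lambda-3+1/5$. So $\Lambda\ge3$, and $x^\circ\in\cX$ by (ii). The last claim follows from (i), since later bisections can only increase $b(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Condition on a warm start that satisfies $\cE_0$ and produces $\cX$. Fix one of the at most $4T^2$ possible pairs of an agent and an interval. Each increment $\xi_iY_j'$ of $A_I$ lies in $[-L,L]$. By Lemma~\ref{lem:episode}, its mean given everything before the draw of $\xi$ is within $e^{-T}$ of $\sigma_i$. By the Azuma--Hoeffding inequality, the sum of the first $n$ centered increments, padded with zeros if there are fewer, exceeds $L^2\sqrt n/2$ in absolute value with probability at most $2e^{-L^2/8}$. The accumulated bias is at most $ne^{-T}\le L^2\sqrt n/2$. A union bound over the pairs and over $n\le T$ shows that \eqref{eq:clean} fails with conditional probability at most $1/T$.
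\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
An interval bisected in the main loop has $\bar A_I>B_I>0$, so it is relevant by Lemma~\ref{lem:reflect}(b). Those bisected in the warm start are relevant by Lemma~\ref{lem:warm}(a). The first claim follows from \eqref{eq:count}.

Now let the valuations be independent. For a level $\Lambda$, the function $a_i(v)=\min\{\theta_{\{i\}}(v),\Lambda\}+1/d$ is nonincreasing with values in $[1/d,L]$. For an interval $I$ of agent $i$, put $r_I=\ln(a_i(b_I)/a_i(u_I))$. By \eqref{eq:families}, these numbers sum to at most $2H\ln(dL)\le L^2$ for each agent. An interval bisected at level $\Lambda$ of the warm start has $r_I\ge\rho/2$. Summing over agents and levels, $O(L^4d)$ intervals are created before the main loop.

Take the final value of $\Lambda$. An interval $I$ of agent $i$ that is tested in the main loop has $\theta_{\{i\}}(b_I)\le\Lambda$, and each of its tests has $2\sigma_i=a_i(b_I)-a_i(u_I)\le a_i(b_I)r_I$. Let $m=\sum_im_i$. If $I$ is bisected, then
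\[
\sqrt{dT/m}\le B_I<\bar A_I\le n_I\,a_i(b_I)\,r_I .
\]
Each regular iteration adds $\theta(b(X_j))+1\le L$ to $\sum_In_Ia_i(b_I)$. If the main loop makes $s$ bisections, the Cauchy--Schwarz inequality thus gives
\[
s\,(dT/m)^{1/4}\le\sum_I\sqrt{n_Ia_i(b_I)\,r_I}\le\sqrt{LT\cdot L^2d}.
\]
Therefore $m\le O(L^4d)+2s\le O(L^4d)+2L^{3/2}(dTm)^{1/4}$, which implies the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $j\le N$ we have $\gamma_j=\frac12\sqrt{dD_j/T}$. By \eqref{eq:design}, for $x$ and $z$ in $\cX$ or in the support of $\nu_j$, the vector $\phi_j(x)$ lies in the range of $\Sigma_j$ and
\[
|\phi_j(x)^\top\Sigma_j^+\phi_j(z)|\le4L^2D_j/\gamma_j\le8L^2T .
\]
As $0\le Y_j\le L$ and $-\ln g\ge0$ on $\cX$, it follows that $\eta_j\hat h_j\ge-1$. Let $\E_j$ condition on the past before iteration $j$. By \eqref{eq:linear} and Lemma~\ref{lem:episode},
\[
|\E_j\hat h_j(x)-h_j(x)|\le8L^2Te^{-T}\le1/T\qquad\text{for all }x\in\cX .
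\]
Since $-\ln g\le L$ on $\cX$ and $q_j\le2\pi_j$,
\[
\E_j\E_{q_j}\hat h_j^2\le2L^2+2L^2\,\E_{q_j}\bigl[\phi_j^\top\Sigma_j^+\phi_j\bigr]\le6L^2D_j\le\gamma_j/\eta_j .
\]

Define
\[
\Phi_j(\eta)=-\frac1\eta\ln\Bigl(\frac1{|\cX|}\sum_{x\in\cX}e^{-\eta\sum_{l\le j}\hat h_l(x)}\Bigr).
\]
It is nonincreasing in $\eta$ by the power mean inequality, and $\Phi_0=0$. The rates $\eta_j$ are nonincreasing; put $\eta_0=\eta_1$. Using $e^{-v}\le1-v+v^2$ for $v\ge-1$,
\[
\E_{q_j}\hat h_j-\eta_j\E_{q_j}\hat h_j^2\le\Phi_j(\eta_j)-\Phi_{j-1}(\eta_j)\le\Phi_j(\eta_j)-\Phi_{j-1}(\eta_{j-1}).
\]
If $N\ge1$, the right-hand sides for $j\le N$ sum to $\Phi_N(\eta_N)\le\sum_{j\le N}\hat h_j(x^\circ)+\ln|\cX|/\eta_N$. Moreover,
\[
\ln|\cX|/\eta_N\le dH\cdot8L^3\sqrt{\bar DT/d}\le L^4\sqrt{d\bar DT}.
\]
The event $\{j\le N\}$ is determined before iteration $j$. Taking expectations bounds the quantity in the lemma by $L^4\sqrt{d\bar DT}+\E\sum_{j\le N}\gamma_j+2$.
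\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
\emph{Weights.} Round each $\alpha_i$ down to a multiple of $1/(dT)$. This preserves the assumptions on $g$ and changes the regret by at most $2$. For disjoint groups, $c_S=\1\{S\in E\}$. Hence $\langle\alpha,x\rangle$ and $\tilde\theta(x)$ are sums over groups whose partial sums take polynomially many values. Apart from conditions on single groups, the score depends only on these two sums. On $\cX$, the weight $q_j(x)$ is proportional to $g(x)^{\eta_j(j-1)}$ times a product of one factor for each group. Each group has at most $(2T)^w$ offers. Dynamic programming over the groups, with the two partial sums as its state, therefore minimizes the score, samples from $q_j$, and computes the joint law of any two groups under $q_j$. It remains to give an explicit design.

\emph{The design.} Work on $\cE_0$. For a current cell $C$ of group $e$, let $\theta_C$ be the value of $\theta_e$ at its upper corner. Let $\hat\theta_C$ be the estimate, at the last level, for the upper corner of the warm-start cell containing $C$, and let $\hat a_C=\hat\theta_C+1/d$. Call $C$ \emph{allowed} if $\hat\theta_C\le\Lambda-1$. Points of $\cX$ use only allowed cells. By \eqref{eq:local}, an allowed cell has $\theta_C<\Lambda$, and $\hat a_C$ is within a factor $2$ of $\theta_C+1/d$.

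Let $D_{j,e}$ be the number of cells of group $e$. Draw $\lambda$ uniformly from the powers of two in $[1,d]$, and pack the groups into bins as follows. If $\lambda=1$, use a single bin. Otherwise, give each group with $D_{j,e}\ge D_j/\lambda$ its own bin, and pack the others greedily, closing a bin once it has at least $D_j/\lambda$ cells. There are at most $\lambda+1$ bins, and the bin of $e$ has at most $D_{j,e}+2D_j/\lambda$ cells.

Start from $z=\1$. Independently for each bin, with probability $1/2$, pick one of its cells $C$ uniformly. If $C$ is allowed, and $\lambda=1$ or $\hat a_C\le1/\lambda$, set the coordinates of its group to the upper corner of $C$. Let $\nu_j$ be the law of $z$. It is easy to sample, and its second moments are explicit. We have $u(z)=z$. If $\lambda=1$ then $\theta(z)<\Lambda$, and otherwise $\theta(z)\le2(\lambda+1)/\lambda\le3\le\Lambda$.

Let $p_C$ be the probability that $C$ is used. An allowed cell can be used at some $\lambda\ge1/(2\hat a_C)$, so $1/p_C\le2L(D_{j,e}+4D_j\hat a_C)$. Given $\lambda$, the variable $\langle v,\phi_j(z)\rangle$ is a sum of independent terms, one for each bin. Each term vanishes with probability at least $1/2$, so its variance is at least half of its second moment. Thus
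\[
\E\langle v,\phi_j(z)\rangle^2\ge\tfrac12\sum_Cp_Cv_C^2 .
\]
Let $x$ lie in $\cX$ or in the support of $\nu_j$. Summing over the cells with $\phi_j(x)_C=1$, we have $\sum_C\hat a_C\le2(\Lambda+1)$. Hence $\sum_C1/p_C\le2LD_j(8\Lambda+9)\le2L^2D_j$. The Cauchy--Schwarz inequality now gives \eqref{eq:design}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All our lower bounds use the divergence decomposition and Pinsker's inequality \citep[Chapters 14 and 15]{LS20}. If $\E$ and $\E'$ refer to one algorithm run on $F$ and on $F'$, and $W\in[0,T]$ is a function of the history, then
\begin{equation}\label{eq:change}
\E'W\le\E W+T\sqrt{\tfrac12\,\E\textstyle\sum_t\kl\bigl(F(x_t),F'(x_t)\bigr)},\qquad \kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}

\paragraph{The Reference Instance}
Fix an integer $M$ with $2\le M\le K-2$, and let $n=\lfloor d/(2w)\rfloor\ge d/(4w)$. Form $n$ \emph{test} groups and $n$ \emph{partner} groups, each of size $w$. In the reference instance $F_0$ all coordinates are independent. Those in the groups have support $\{0,\frac1{2M},\ldots,\frac12\}\cup\{1\}$, with CDF equal to $\exp(-\frac4{3d}(1-v))$ at each support point $v$. Every atom then has mass at least $e^{-2/3}\cdot\frac{2}{3Md}\ge\frac1{3Md}$. The remaining coordinates equal $1/4$ and form singleton groups.

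On the product of the supports, $F_0(x)=C_0e^{-4g(x)/3}$ with $C_0=e^{(d-2wn)/d}\ge1$. Any offer with $F_0(x)>0$ can be rounded down to this product without changing $F_0$ or decreasing $g$. Hence
\[
g(x)F_0(x)\le\mu_0:=\frac{3C_0}{4e},\qquad\text{and}\qquad\mu_0\ge\frac14 .
\]
Equality holds at the points of the product whose coordinates average to $1/4$.

\paragraph{The Perturbed Instances}
Let $Q=M^w$ and
\[
\varepsilon=\min\Bigl\{(3Md)^{-w},\ \tfrac1{16}\sqrt{Q/(wT)}\Bigr\}.
\]
The support grid divides $[0,\frac12)^w$ into half-open cubes $C_1,\ldots,C_Q$. The CDF of a group has a constant value $f_l$ on $C_l$. To \emph{plant} $C_l$ in a group, add mass $(-1)^s\varepsilon f_l$ to each vertex of $C_l$ that differs from its lower corner in $s$ coordinates. The masses remain nonnegative and sum to one. The added signed measure is a product of one-dimensional differences, so the CDF of the group is multiplied by $1+\varepsilon$ on $C_l$ and is unchanged elsewhere.

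Draw $P_1,\ldots,P_n$ independently. Each $P_a$ equals $0$ with probability $1/2$, and is otherwise uniform on $[Q]$. Plant $C_{P_a}$ in test group $a$ whenever $P_a\ne0$, and call the resulting CDF $F_P$. Write $x_{(a)}$ for the coordinates of test group $a$.

Consider the offer that puts each planted group at the lower corner of its cube and each other test group at $\mathbf 0$. Put the partner of test group $a$ at $\frac12\1-x_{(a)}$, and the remaining coordinates at $1/4$. This offer earns $\mu_0(1+\varepsilon)^{|\{a:P_a\ne0\}|}$. Consequently, every offer $x$ has gap at least
\begin{equation}\label{eq:gap}
\frac\varepsilon4\sum_{a:\,P_a\ne0}\1\{x_{(a)}\notin C_{P_a}\}.
\end{equation}

\paragraph{Information}
Let $s(x)\le d/2$ be the number of test groups with $x_{(a)}\in[0,\frac12)^w$. Each of them contributes a factor of at most $(1+\varepsilon)e^{-2/(3d)}\le e^{-1/(3d)}$ to $F_P(x)$. So $1-F_P(x)\ge s(x)/(4d)$ for every $P$. Changing $P_a$ from $0$ to $l$ therefore produces a divergence at $x$ of at most
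\[
\delta_{a,l}(x)=\frac{4d\varepsilon^2}{s(x)}\,\1\{x_{(a)}\in C_l\},
\]
which we read as zero if $s(x)=0$. Note that $\sum_{a,l}\delta_{a,l}(x)\le4d\varepsilon^2$ for all $x$. Let $\E$ include the draw of $P$, and put $\Delta_{a,l}=\E[\sum_t\delta_{a,l}(x_t)\mid P_a=0]$. Conditioning on an event of probability $1/2$ at most doubles the mean of a nonnegative variable. Hence $\sum_{a,l}\Delta_{a,l}\le8d\varepsilon^2T$.

Let $N_{a,l}$ count the rounds in which the offer to test group $a$ lies in $C_l$. Apply \eqref{eq:change} for each value of the other entries of $P$, and average using Jensen's inequality. This gives
\[
\E[N_{a,l}\mid P_a=l]\le\E[N_{a,l}\mid P_a=0]+T\sqrt{\Delta_{a,l}/2}.
\]
Since $\sum_lN_{a,l}\le T$ and $Q\ge2$,
\[
\frac1{nQ}\sum_{a,l}\E[N_{a,l}\mid P_a=l]\le\frac TQ+T\sqrt{\frac{4d\varepsilon^2T}{nQ}}\le\frac{3T}4 .
\]
By \eqref{eq:gap}, the regret averaged over $P$ is at least $\frac\varepsilon4\cdot\frac n2\cdot\frac T4\ge\varepsilon dT/(128w)$.

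\paragraph{Choice of the Grid}
If $T\ge d^{2w}K^{3w}$, take $M=K-2\ge K/2$. Then $\sqrt{Q/T}\le(Md)^{-w}$, so $\varepsilon=\Omega_w(\sqrt{K^w/T})$. This proves the first claim.

For $w=1$ the valuations are independent, and the bound is $\Omega(\min\{T/M,d\sqrt{MT}\})$. If $T<8d^2$, then $M=2$ gives $\Omega(T)$. Otherwise take $M=\min\{K-2,\lfloor(T/d^2)^{1/3}\rfloor\}$. Then $d\sqrt{MT}\le T/M$ and $M\ge\frac12\min\{K,(T/d^2)^{1/3}\}$, which proves the second claim.\qed

\section{Proofs of Theorems~\ref{thm:hidden} and~\ref{thm:arbitrary}}\label{app:beyond}

\subsection{The Upper Bound for Hidden States}

\begin{lemma}\label{lem:interpolation}
If $F$ and $F'$ both describe valuations that are independent given one of $r$ states, then for every $x$,
\[
|F(x)-F'(x)|\le(2d)^{2r}\max_{|S|<2r}|F(x^S)-F'(x^S)|.
\]
\end{lemma}

\begin{proof}
We use a form of Newton interpolation. We claim that, for any $R\ge1$ points of $[0,1]^d$ and any $U\subseteq[d]$, the monomial $\prod_{i\in U}y_i$ agrees at these points with a multilinear polynomial in $(y_i)_{i\in U}$ of degree less than $R$, whose coefficients have $\ell_1$-norm at most $\sum_{l=0}^{R-1}(2d)^l$.

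For $R=1$, take a constant. For $R>1$, let $v$ be one of the points and write
\[
\prod_{i\in U}y_i=\prod_{i\in U}v_i+\sum_{i\in U}(y_i-v_i)\prod_{l\in U,\,l<i}v_l\prod_{l\in U,\,l>i}y_l .
\]
Replace each last product by its interpolant at the other $R-1$ points. The identity still holds at those points. It also holds at $v$, where the factors $y_i-v_i$ vanish. The result is multilinear, its degree grows by at most one, and its norm is at most $1$ plus $2d$ times the previous bound. This proves the claim.

Apply the claim with $U=[d]$ to the $2r$ points $(F_{s,i}(x_i))_i$ and $(F'_{s,i}(x_i))_i$, and let $\lambda_S$ be the coefficients. Averaging over the states gives $F(x)=\sum_S\lambda_SF(x^S)$ and $F'(x)=\sum_S\lambda_SF'(x^S)$, with $\sum_S|\lambda_S|\le(2d)^{2r}$.
\end{proof}

Let $\delta=T^{-1/3}$. The algorithm estimates a value of $F$ by posting the corresponding offer $\lceil L/\delta^2\rceil$ times. By Hoeffding's inequality, all estimates are within $\delta$ of the truth with probability at least $1-1/T$. Assume that this holds.

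First, for each agent $i$ and each current interval $I\in\cP_i$, estimate the marginal CDF at $\ell_I$ and $u_I$, by offering $1$ to the other agents. Bisect $I$ if the estimates differ by more than $2\delta$, and repeat on the new intervals. Only relevant intervals are bisected, so $m_i\le LK$ by \eqref{eq:count}. At the end, each marginal CDF varies by at most $4\delta$ on each interval. A union bound gives $F(\ell(x^\circ))\ge F(x^\circ)-4d\delta$. Since $g(\ell(x^\circ))\ge g(x^\circ)\ge0$, the set $\mathcal Y=\{\ell(x):x\in\G^d\}$ contains an offer with reward at least $\mu^\circ-4d\delta$.

Second, estimate $F$ at the points $x^S$ with $x\in\mathcal Y$ and $|S|<2r$. There are at most $(dLK)^{2r}$ of them. Choose any $r$-state model $F'$ within $\delta$ of all these estimates; the true model is one. By Lemma~\ref{lem:interpolation}, $|F-F'|\le2(2d)^{2r}\delta$ on $\mathcal Y$. In the remaining rounds, post a maximizer of $gF'$ on $\mathcal Y$. Both the exploration and the remaining rounds cost at most $(dKL)^{O(r)}T^{2/3}$.\qed

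\subsection{The Lower Bound for Hidden States}

When $V\in\{0,1\}^d$, rounding an offer down to $\{0,1\}^d$ preserves the feedback and does not decrease the reward. Here and in the next subsection we may thus assume that all offers are binary. Then $g(x)$ is the fraction of zeros in $x$.

Let $\varepsilon=\frac{c'}d\min\{\sqrt{2^d/T},T^{-1/3}\}$ for a small constant $c'>0$. Since $T\ge d^3$, we have $\varepsilon\le c'/d^2$. For $v\in\{0,1\}^d$, define
\[
F_v(x)=(1-\varepsilon)e^{-2g(x)}+\varepsilon\1\{v\preceq x\}.
\]
In the first state each coordinate is independently zero with probability $e^{-2/d}$, and in the second state $V=v$. The reference instance is $v=\1$. The alternatives are the $Q=\binom d{d/2}\ge\max\{2,2^d/(d+1)\}$ vectors with $g(v)=1/2$.

The function $se^{-2s}$ has a unique maximum on $[0,1]$, at $s=1/2$, with negative second derivative. So in the reference instance, offers with $g(x)\ne1/2$ have gap at least $c_0/d^2$, for an absolute constant $c_0>0$. In alternative $v$, offers with $v\npreceq x$ have gap at least $\varepsilon/2$. The other offers $x\ne v$ have $g(x)<1/2$, and gap at least $c_0/d^2\ge\varepsilon/2$.

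Suppose that the regret is below $\varepsilon T/8$ on the reference instance. There, the expected number of rounds with $g(x_t)\ne1/2$ is $O(d^2\varepsilon T)$, and some alternative $v$ is posted at most $T/Q$ times in expectation. The two CDFs differ only at offers $x\ne\1$ with $v\preceq x$. Such an offer either equals $v$ or has $g(x)\ne1/2$. It has $F_v(x)=\Omega(1)$ and $1-F_v(x)=\Omega(1/d)$, so its divergence is $O(d\varepsilon^2)$. The total divergence is
\[
O\bigl(d\varepsilon^2T/Q+d^3\varepsilon^3T\bigr)=O(c'^2+c'^3)\le1/8
\]
if $c'$ is small enough. By \eqref{eq:change}, the algorithm posts $v$ at most $3T/4$ times in expectation on instance $v$. Its regret there is at least $\varepsilon T/8$.\qed

\subsection{The Lower Bound for Arbitrary Correlation}

Divide the agents into $B$ blocks of size $n=d/B$. Let $\chi\in\{-1,1\}^d$ be uniform among the vectors that sum to zero on each block. In instance $\chi$, the vector $V$ has exactly one coordinate equal to $1$ in each block. These coordinates are $(i_1,\ldots,i_B)$ with probability $n^{-B}(1+\frac12\prod_l\chi_{i_l})$. In the reference instance they are uniform. For a binary offer $x$, let $p_l$ and $s_l$ be the averages of $x_i$ and of $\chi_ix_i$ over block $l$. Then
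\[
F_0(x)=\prod_lp_l,\qquad F_\chi(x)=F_0(x)+\tfrac12\prod_ls_l .
\]

By the inequality of arithmetic and geometric means, $gF_0$ attains its maximum $\mu_0$ when every $p_l$ equals $B/(B+1)$. Take such an offer with all its zeros on agents with $\chi_i=-1$. It has $s_l=1/(B+1)$ for all $l$, so in instance $\chi$ it earns $\mu_0+2\varepsilon$, where $\varepsilon=\frac14(B+1)^{-B-1}$.

For a fixed offer, the $s_l$ are independent and $\E s_l^2=p_l(1-p_l)/(n-1)$. With $\zeta=(n-1)^{-B}$, the average over $\chi$ of $(F_\chi(x)-F_0(x))^2$ is therefore at most $\frac14\zeta F_0(x)(1-F_0(x))$. Every value of $V$ is at least half as likely in instance $\chi$ as in the reference instance, so $F_\chi(1-F_\chi)\ge\frac14F_0(1-F_0)$. Hence $\kl(F_0(x),F_\chi(x))$ averages to at most $\zeta$. This also holds when $F_0(x)\in\{0,1\}$, since the two values then coincide.

Let $W_\chi=\sum_t|F_\chi(x_t)-F_0(x_t)|\in[0,T]$. In the reference instance the offers are independent of $\chi$, so $W_\chi$ has mean at most $T\sqrt\zeta$. By \eqref{eq:change} and Jensen's inequality, its mean in instance $\chi$, averaged over $\chi$, is at most $T\sqrt\zeta+T\sqrt{T\zeta/2}\le2T\sqrt{T\zeta}$. The total mean reward in instance $\chi$ is at most $T\mu_0+W_\chi$. The average regret is thus at least $2T(\varepsilon-\sqrt{T\zeta})$. This is at least $\varepsilon T$ whenever $T\le\varepsilon^2(n-1)^B/4$. Since $n-1\ge d/(2B)$, the theorem follows.\qed

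\end{document}
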